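# A Deterministic 1.84-Approximation Algorithm for Connected Facility Location without Opening Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a deterministic polynomial-time 1.84-approximation algorithm for *connected facility location* when facilities may be opened at any vertex at no cost. This problem is also known as *single-sink rent-or-buy*. Gupta, Kumar and Roughgarden obtained a randomized guarantee of 3.55. Later work lowered it to 2.80, and a recent Steiner tree algorithm brings it to about 2.73.

Our algorithm rounds a linear program over small trees. Demands that have already been served act as exits for the others. The cost of reaching a distant exit is cancelled by letting that exit move to a newly bought edge.

### Keywords

Approximation algorithms, rent-or-buy, randomized rounding, derandomization

## 1. INTRODUCTION

We improve the performance guarantee for the first of the three network design problems treated by Gupta, Kumar and Roughgarden [6].

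**Connected Facility Location** (CFL). The input is a connected undirected graph $G=(V,E)$ with edge costs $c_e\ge0$, a set $D\subseteq V$ of demands with weights $d_j\ge 0$, and a number $M>1$. All data are rational. We must choose a set $F$ of facilities and a tree $T$ containing them, so as to minimize
$$M\cdot c(T)+\sum_{j\in D}d_j\,\ell(j,F),$$
where $\ell$ is shortest-path distance. As in [6], any vertex may be a facility and there are no opening costs.

### *Our Results*

1. We give a deterministic polynomial-time 1.84-approximation algorithm for CFL (Theorem 2.2). The exponent of its running time is a very large constant.

2. The main step is a rounding theorem (Theorem 4.1). Suppose the demands are fractionally covered by trees of bounded size through a common root, with tree cost $S$ and connection cost $C$. We find a single solution of expected cost at most $1.8356\,S+1.8392\,C$.

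### *Related Work*

Karger and Minkoff [10] first approximated CFL within a constant. Swamy and Kumar [12] gave a deterministic primal-dual algorithm with ratio 4.55. The sampling algorithm of [6] has ratio $2+\rho_{ST}$, where $\rho_{ST}$ is the ratio available for Steiner tree. Eisenbrand et al. [4] sharpened its analysis by *core detouring* and obtained 2.92. Their bound becomes 2.80 with the Steiner tree algorithm of Byrka et al. [1], and about 2.73 with the 1.288-approximation of Li et al. [11]. The best published deterministic ratio that we know is 3.28 [4], which builds on Williamson and van Zuylen [13].

The work closest to ours in method is that of Li et al. [11]. They split a Steiner tree instance into distance scales and solve a partitioning LP over small rooted trees. They round it with exponential clocks, attaching new terminals to marked ones, and their analysis changes at time 1. We adopt this plan. The new difficulty is that a marked demand need not lie on the bought tree. Attaching to it costs a distance that depends on the earlier random choices.

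Several other ingredients are borrowed.

- Our system of paths is the random witness tree of [1].
- Our grouping lemma is a variant of the redistribution lemmas of [6, 8].
- Serving one demand through another is familiar from Chudak and Shmoys [2] and from core detouring [4].
- The savings of already connected demands help pay for purchases in the greedy algorithm of Jain et al. [9].
- Limited independence is used for Steiner tree in [1], and our estimate for it follows Even et al. [5].

Our contribution is to extend the scale reduction to rented paths, to make the cost of exits cancel exactly (Lemma 4.4), and to analyze the resulting rounding.

### *Organization*

Section 2 states the algorithm and derives its guarantee from three lemmas. Section 3 gives the reduction, Section 4 the rounding, and Section 5 the derandomization.

## 2. CONNECTED FACILITY LOCATION

### 2.1 Notation and Preliminaries

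By trying every vertex, we may fix a *root* $r$ on an optimal tree $T^*$. Divide the objective by $M$ and put $w_j=d_j/M$. A solution is then a connected subgraph $H$ containing $r$, and its cost is
$$c(H)+\sum_j w_j\,\ell(j,H).$$
Let $Z^*$ be the optimal cost, which we may assume is positive. For any instance, let $W=\sum_jw_j\ell(j,r)$ be the cost of buying nothing.

We contract the zero-cost edges of the input and scale so that $c_e\ge1$. If $w_j\ge1$, buying a shortest path from $j$ to $H$ does not increase the cost. We may therefore also assume $w_j\le1$.

Write $\{x\}$ for the fractional part of $x$, and put $g(x)=2\{x\}(1-\{x\})\le\frac12$.

LEMMA 2.1 (**Grouping Lemma**). *Let $T$ be a rooted tree with masses on its vertices, let $f_e$ be the mass below edge $e$, and let $\delta>0$. After adding dummy mass less than $\delta$ at the root, we can divide the mass into groups of mass exactly $\delta$ with the following properties.*

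*(a) At most one group has mass on both sides of $e$. Its mass below $e$ is $\delta\{f_e/\delta\}$.*

*(b) Suppose each group picks a representative with probability proportional to mass, and sends all its mass there. Then the expected mass crossing $e$ is $\delta\,g(f_e/\delta)$.*

*If $\delta$ and the masses are integers, the division is integral.*

PROOF. Work upward from the leaves. At each vertex, pool its own mass with the mass passed up by its children. Form as many groups as possible and pass up the remainder. Complete the last group at the root with dummy mass. This proves (a).

For (b), put $\varphi=\{f_e/\delta\}$. With probability $\varphi$ the crossing group has its representative below $e$, and mass $\delta(1-\varphi)$ crosses. Otherwise mass $\delta\varphi$ crosses. □

Fix an integer $q$. For each vertex set $Q\ni r$ with $|Q|\le q+1$, let $T_Q$ be a minimum Steiner tree on $Q$ in the metric closure. We may take all its leaves to be in $Q$, and its number of vertices to be at most $2|Q|$. It is computable in polynomial time for constant $q$ [3]. Let $\mathrm{LP}_q$ be the value of the linear program
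$$\min\ \sum_Q c(T_Q)\,x_Q+\sum_{j,Q}w_j\,\ell(j,Q)\,y_{jQ}\qquad\text{s.t.}\quad \sum_Q y_{jQ}=1,\quad 0\le y_{jQ}\le x_Q .$$

### 2.2 The Algorithm CLOCKCFL

C1. Construct the list of instances given by Lemma 2.3.

C2. For each of them, solve the linear program and round it using Lemma 2.5.

C3. Convert the results to solutions of the original instance, and return the cheapest.

THEOREM 2.2. *For suitable constant parameters,* CLOCKCFL *is a deterministic polynomial-time 1.84-approximation algorithm for* CFL *without opening costs.*

The theorem rests on three lemmas. The algorithms in their statements are deterministic.

LEMMA 2.3. *For every fixed $\varepsilon\in(0,1/4]$ there are a constant $\kappa\ge1$ and a polynomial-time algorithm that outputs a list of instances such that:*

*(a) any solution of a listed instance can be converted in polynomial time to a solution of the original instance of no greater cost;*

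*(b) some listed instance has optimum at most $(1+14\varepsilon)Z^*$ and has $W\le\kappa Z^*$.*

LEMMA 2.4. *If an instance has a solution of cost $Z$ and $q=n^2$ for an integer $n\ge1$, then $\mathrm{LP}_q\le(1+2/n)Z+W/n$.*

LEMMA 2.5. *For fixed $q$ and $\varepsilon'>0$, a solution of cost at most $1.8392\,\mathrm{LP}_q+\varepsilon'(\mathrm{LP}_q+W)$ can be found in polynomial time.*

PROOF OF THEOREM 2.2. Take $n=\lceil\kappa/\varepsilon\rceil$ and $\varepsilon'=\varepsilon/\kappa$. The instance in Lemma 2.3(b) has $\mathrm{LP}_q\le(1+O(\varepsilon))Z^*$. It yields a solution of cost at most $(1.8392+O(\varepsilon))Z^*$, with absolute implied constants. Now fix $\varepsilon$ small enough. □

PROOF OF LEMMA 2.4. Let the solution be a tree $T$ with connection cost $C_0$. Place mass $w_j$ at the vertex of $T$ nearest to $j$, and apply Lemma 2.1 with $\delta=1/n$. Regard the dummy mass as a demand at $r$. Call the location of each representative a *portal*, and assign its group to it. For some choice of representatives, this assignment costs
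$$C_1\le C_0+c(T)/(2n)\le Z.$$

Now give each portal mass 1 and apply the lemma with $\delta=q$. By (a), the new groups span edge-disjoint subtrees of $T$. A subtree containing new dummy mass contains $r$. Every other subtree has demand $n$ assigned to its portals. Its distance from $r$ is at most the average, over that demand, of $\ell(j,\text{portal})+\ell(j,r)$. Joining all the subtrees to $r$ thus costs at most $(C_1+W)/n$.

Each group of portals, together with $r$, gives a set $Q$ for which we put $x_Q=1$. The assignment gives $y$. The total cost is at most $c(T)+C_1+(C_1+W)/n$, which proves the lemma. □

## 3. THE REDUCTION

This section proves Lemma 2.3. We first choose a set of *anchors* that is cheap to add to $T^*$ and not too far from the demands.

LEMMA 3.1. *In polynomial time we can list vertex sets $R\ni r$, one of which satisfies*
$$\sum_{v\in R}\ell(v,T^*)\le2\varepsilon Z^*\qquad\text{and}\qquad\sum_jw_j\ell(j,R)\le5Z^*/\varepsilon .$$

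PROOF. Compute a 5-approximate solution $T_0$ deterministically [12], and let $C_0$ be its connection cost. Place each demand at its nearest vertex of $T_0$, and apply Lemma 2.1 with $\delta=1/\varepsilon$. Let $R$ consist of $r$ and the demands chosen as representatives.

Since $\Pr[j\in R]\le\varepsilon w_j$ for $j\ne r$, the first sum has expectation at most $\varepsilon Z^*$. Routing every demand through $T_0$ to its representative shows that the second has expectation at most $2C_0+c(T_0)/(2\varepsilon)\le5Z^*/(2\varepsilon)$. Divide each sum by its bound and add the two. The result has expectation at most 2, so some outcome satisfies both inequalities.

Only the marginal distribution of each representative was used. A single uniform number in $[0,1]$ can therefore determine all the choices, and this gives polynomially many outcomes. □

We carry out the following construction for every listed $R$.

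### 3.1 The Construction

View each edge as a line segment, and define the *height* of a point $p$ as $h(p)=\ell(p,R)$. A height is *critical* if it is the height of a vertex or the maximum height on an edge. Put $\Lambda=4^{\lceil1/\varepsilon\rceil}$. For $\theta\in(1/(4\Lambda),1/4)$, define $z_i=\theta\Lambda^i$ for $i\ge0$.

Cut the range of $\theta$ at the powers of two and at every value that makes some $z_i$ critical. This produces polynomially many intervals, and we try the midpoint of each.

Given $\theta$, subdivide $G$ at all points whose height is some $z_i$. A *moat of level $i$* is a connected component of $\{p:h(p)\le z_i\}$. A moat of level 0 contains exactly one original vertex, which is an anchor. Let $m\ge1$ be the first level at which $z_m$ exceeds every height. This level has a single moat.

The new instance has a root $r'$. For each moat $B$ of level $i\in\{1,\dots,m\}$, it has a separate *block* consisting of:

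- a copy of the part of $B$ of height at least $z_{i-1}$, with the demands lying there;
- for each moat $A\subseteq B$ of level $i-1$, a new demand $v_A$ of weight 1, joined by edges of cost $z_{i-1}$ to the points of $A$ of height $z_{i-1}$;
- for each such $A$, a *root edge* $v_Ar'$, of cost 0 if $r\in A$ and of cost $2z_i$ otherwise.

A copied point $p$ is within distance $h(p)$ of some $v_A$ in its block, and hence within $3z_i$ of $r'$.

### 3.2 Proof of Lemma 2.3

*Part (a).* Let $H'$ be a solution of the new instance. Since each $v_A$ has weight 1, we may assume that all of them belong to $H'$. Discard the root edges. Map each copied edge to its original. Map each edge $pv_A$ to a shortest path from $p$ to an anchor of $A$, which has the same cost.

We connect the anchors of each moat by induction on its level. Let $B$ have level $i$, and suppose $H'$ used $k$ root edges in its block. The anchors of each moat of level $i-1$ are already connected. Hence the anchors of $B$ and the image of its block lie in at most $k$ connected pieces, each containing an anchor.

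The connected set $B$ is the union of the closed balls of radius $z_i$ about its anchors. So at most $k-1$ paths, each of length at most $2z_i$, join these pieces. At most one of the $k$ root edges was free, and the others pay for these paths.

At level $m$ we have a connected set containing $R$. The demands in $R$ have connection cost zero. For any other demand, a shortest path to $H'$ uses no root edge, and so maps to a path of no greater length. Finally, suppose only a stub of some original edge has been bought. The total cost is a concave function of the stub's length, so we can retract or complete the stub without increasing the cost.

*Part (b).* Take $R$ as in Lemma 3.1. Let $T'$ be $T^*$ together with shortest paths to it from all anchors. Let $P_j$ be a shortest path from $j$ to $T^*$. Then
$$Z':=c(T')+\sum_jw_jc(P_j)\le(1+2\varepsilon)Z^*.$$

Let $N(z)$ count the points of height $z$ on $T'$, plus those on each $P_j$ with weight $w_j$. Height has slope $\pm1$ along edges, so $\int N(z)\,dz=Z'$. If $\ln\theta$ is uniform, then $\Delta=\sum_iz_iN(z_i)$ has expectation at most $Z'/\ln\Lambda\le\varepsilon Z'$. Within one of our intervals every $N(z_i)$ is constant, and $\theta$ varies by a factor of at most 2. Some midpoint therefore has
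$$\Delta\le2\varepsilon Z'\le3\varepsilon Z^*.$$

In each block of level $i$, buy the following:

- the copy of $T'$, and the free root edge if there is one;
- the edge from each point of $T'$ of height $z_{i-1}$ to its vertex $v_A$;
- a path of length at most $3z_i$ to $r'$ from each point of $T'$ of height $z_i$.

To check connectivity, follow $T'$ toward $r$ from any of its points in the moat, replacing each visit to a lower moat $A$ by $v_A$. The walk reaches either height $z_i$ or the lower moat containing $r$. Thus everything bought is connected to $r'$, and so is every $v_A$.

A demand $j$ follows $P_j$ until it meets $T'$ or reaches a height $z\in\{z_{i-1},z_i\}$. In the second case it pays a further $z$ to reach some $v_A$. Altogether, a point counted by $N(z_i)$ causes extra cost at most $4z_i$ times its weight. The solution therefore costs at most $Z'+4\Delta\le(1+14\varepsilon)Z^*$.

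It remains to bound $W$. An original demand $j$ in a block of level $i$ is within $3z_i\le3\Lambda h(j)$ of $r'$. Each moat of level $i-1$ that avoids $r$ contains a point of $T'$ of height $z_{i-1}$. So the demands $v_A$ contribute at most $2\Lambda\Delta$. Hence
$$W\le15\Lambda Z^*/\varepsilon+2\Lambda\Delta\le(16\Lambda/\varepsilon)Z^*.\qquad\square$$

## 4. ROUNDING THE LINEAR PROGRAM

Take a feasible solution $(x,y)$. For each $Q$, as $\theta$ ranges over $(0,x_Q]$, the set $\{j:y_{jQ}\ge\theta\}$ takes at most $|D|+1$ values. Each value defines a *component* $K$ with tree $T_K=T_Q$ and with that set of demands. Its weight $x_K$ is the length of the corresponding range of $\theta$.

We write $j\in K$ if $j$ is a demand of $K$, and put $\ell_{jK}=\ell(j,Q)\le\ell(j,r)$. Then $\sum_{K\ni j}x_K=1$ for every $j$. The LP cost is $S+C$, where
$$S=\sum_Kx_Kc(T_K),\qquad C=\sum_jw_j\sum_{K\ni j}x_K\ell_{jK}.$$

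### 4.1 The Algorithm ROUND

R1. Give each component an independent exponential time $t_K$ of rate $x_K$, at which it *rings*. Start with $H=\{r\}$ and with no demand marked. Process the components in the order in which they ring.

R2. If $t_K\le1$, mark the demands of $K$ and add $T_K$ to $H$.

R3. If $t_K>1$, mark the demands of $K$. For each $Y\subseteq V(T_K)$, compute a cheapest connected extension of $H$ containing $Y$. Replace $H$ by the extension that minimizes
$$\Phi=c(H)+\sum_{j\text{ marked}}w_j\,\ell(j,H).$$

Each extension is a Steiner tree on constantly many terminals once $H$ is contracted. The algorithm therefore runs in polynomial time for fixed $q$. The final value of $\Phi$ is the cost of its output.

THEOREM 4.1. *The expected cost of the output of* ROUND *is at most $1.8356\,S+1.8392\,C$.*

At a given time, call a demand *alive* if it is unmarked. A marked demand is *early* if it was first marked by time 1, and *late* otherwise. For an early demand put
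$$A_j=\min\{\ell_{jK}:K\ni j,\ t_K\le1\},$$
and for other demands put $A_j=0$. From time 1 onward, every early demand satisfies $\ell(j,H)\le A_j$. Since $\Pr[t_K\le1]\le x_K$, the expected value of $\Phi$ at time 1 is at most $S+\sum_jw_j\mathbf E[A_j]$.

### 4.2 A Trial Move

We bound the increase of $\Phi$ in Step (R3) by exhibiting a random move. This move is used only in the analysis. Its random choices are independent of the clocks.

**Groups.** Draw $s\in[0.4,0.8]$ with density $25s/6$, and put $\delta=1/s$. Root $T_K$ at $r$. Place mass $w_j$ for each $j\in K$ at its nearest vertex of $Q$, and apply Lemma 2.1.

The portion of a demand lying in one group is a *member* of that group. A member $j$ has a mass $m_j$, and inherits the status and distances of its demand. The dummy mass is an early member located at $r$, with all distances zero. Each group independently chooses member $j$ as its representative with probability $m_j/\delta$.

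Using edges of cost zero, refine $T_K$ so that every member is a separate leaf, every node has at most two children, and $r$ has one child.

**Paths.** Toss a fair coin at each node with two children. Every node other than $r$ that has a representative below it receives an *owner*. A representative owns its own leaf. If only one child of a node has an owner, the node inherits that owner. If both do, the coin selects one.

The owner of the child of $r$ is given the tree path to $r$. For any other representative $\rho$, consider the node just above the highest node that $\rho$ owns. The owner of that node is the *target* of $\rho$, and $\rho$ is given the tree path to its target. A target owns a higher node than $\rho$ does, so following the paths always leads to $r$.

LEMMA 4.2 (cf. [1]). *Fix any set of representatives. An edge with no representative below it lies on no path. For any other edge, the number $k$ of paths through it satisfies*
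$$\mathbf E[k]\le2,\qquad \mathbf E[(1-u)^k]\ge\frac{1-u}{1+u}\quad(0\le u\le1).$$

PROOF. The first claim is immediate. Otherwise let $\rho$ own the lower end of the edge. The edge lies on the path of $\rho$, and on one further path for each successive coin toss that $\rho$ wins above the edge. Hence $k$ is dominated by a variable taking the value $i\ge1$ with probability $2^{-i}$. Both bounds follow. □

We need to know how the representative $\rho$ of one group $P$ affects the other paths. Form the *reduced system* of paths by omitting $\rho$ and using the same coins.

For a member $j$ of $P$, let $v_j$ be its lowest ancestor that has a representative of another group below it. The *twig* of $j$ is the branch below $v_j$ that contains $j$, including the edge to $v_j$. Let $\mathcal R_j$ be the set of representatives whose reduced paths pass through $v_j$. These are exactly the reduced paths through the other child edge of $v_j$, so Lemma 4.2 applies to $|\mathcal R_j|$. If $P$ is the only group, put $\mathcal R_j=\emptyset$.

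Say that $\rho$ *wins* if it owns $v_\rho$, and that it *loses* otherwise.

LEMMA 4.3. *Suppose $P$ is not the only group. Given all representatives and the reduced system, $\rho$ wins with probability $1/2$. If it wins, the representatives with target $\rho$ are exactly those in $\mathcal R_\rho$. If it loses, it is nobody's target, and all other paths are as in the reduced system.*

PROOF. The reduced system does not use the coin at $v_\rho$, so that coin is still fair. If $\rho$ loses, no owner changes outside its twig. If it wins, it replaces the former owner of $v_\rho$ at $v_\rho$ and at every higher node which that representative owned. The paths that now end at $\rho$ are those of the former owner and of the representatives that lost to it above $v_\rho$. These form the set $\mathcal R_\rho$. □

Let $B_j$ be 1 if some representative in $\mathcal R_j$ is alive, and 0 otherwise. Statuses always refer to the moment just before $K$ rings. The *exit* of a marked member $j$ leads from its leaf through the demand $j$ to $H$. It has length $\ell_{jK}+\ell(j,H)$.

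**The move.**

T1. Buy the path of every alive representative. If a marked representative is the target of an alive one, buy its exit.

T2. Route every alive member to the leaf of its representative $\rho$. If $\rho$ is marked and its exit was not bought, continue along that exit.

T3. Let $j$ be a late member with representative $\rho$. Let $\mathcal E_j$ be the event that $B_j=1$ and one of the following holds:

&emsp;(i) $\rho$ is in the twig of $j$ and wins;

&emsp;(ii) $\rho$ is outside the twig of $j$ and loses.

If $\mathcal E_j$ occurs, reroute $j$ with probability $s$: to the leaf of $\rho$ in case (i), and to $v_j$ in case (ii). Call this a *short* rerouting. If $\mathcal E_j$ does not occur and $\rho$ is alive, reroute $j$ to the leaf of $\rho$. Call this a *long* rerouting.

Everything bought is connected to $H$, because a sequence of bought paths ends at $r$ or at a bought exit. Every route ends on $H$ or on a bought path. For short reroutings this follows from Lemma 4.3: in case (i), $\rho$ is the target of an alive representative, and in case (ii), a bought path passes through $v_j$.

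Let $Y$ be the set of vertices of $T_K$ on bought paths. This choice shows that Step (R3) does at least as well as every outcome of the trial move.

All routes in the tree are subpaths of the path from a member to its representative. A short rerouting also stays inside the member's twig. A route may stop as soon as it meets a bought path, so it pays only for edges that are not bought. Accordingly, define the *load* $\lambda_e$ to be 1 if $e$ is bought, and otherwise the total mass of the routes in (T2) and (T3) that contain $e$.

For a member $j$ of a group $P$, let $X_P$ be the fraction of the mass of $P$ that is alive, and define
$$U_j=\frac{s}{2}B_j+\Bigl(1-\frac{B_j}{2}\Bigr)X_P,\qquad
\chi_j=\begin{cases}\ell_{jK}&\text{if $j$ is alive,}\\ U_j\,(\ell_{jK}+A_j)&\text{if $j$ is early,}\\ 2U_j\,\ell_{jK}&\text{if $j$ is late.}\end{cases}$$

LEMMA 4.4 (**Cancellation Lemma**). *Step (R3) increases $\Phi$ by at most*
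$$\psi_K=\mathbf E\Bigl[\sum_{e\in T_K}c_e\lambda_e+\sum_{\text{members }j}m_j\chi_j\Bigr],$$
*where the expectation is over the trial move.*

PROOF. The loads account for all costs on tree edges. An alive member also pays $m_j\ell_{jK}$ to reach the tree.

Let $j$ be a marked member of $P$. Condition on $s$ and on the reduced system for $P$. With probability $sm_j$, member $j$ is the representative. Given this, Lemma 4.3 shows that its exit is bought with probability $B_j/2$. Otherwise the exit carries mass $\delta X_P$. The expected cost of this exit is therefore
$$m_jU_j\bigl(\ell_{jK}+\ell(j,H)\bigr).$$
If $j$ is early, this is at most $m_j\chi_j$.

Suppose $j$ is late. The event $\mathcal E_j$ has probability $B_j/2$, whichever member is the representative. So $j$ is rerouted with probability exactly $U_j$. Apart from tree edges, rerouting changes its cost by at most $m_j(\ell_{jK}-\ell(j,H))$. The two terms in $\ell(j,H)$ cancel, leaving $2m_jU_j\ell_{jK}$. □

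Let $\psi_K(t)\ge0$ denote this bound, evaluated at the statuses just before time $t$. The expected charge for $K$ in Step (R3) is at most
$$\int_1^\infty x_K\Pr[t_K\ge t]\;\mathbf E[\psi_K(t)\mid t_K\ge t]\,dt\le x_K\int_1^\infty\mathbf E[\psi_K(t)]\,dt .$$
Consequently,
$$\mathbf E[\text{cost}]\le S+\sum_jw_j\mathbf E[A_j]+\sum_Kx_K\int_1^\infty\mathbf E[\psi_K(t)]\,dt.\tag{4.1}$$
The expectations in (4.1) involve no conditioning on the clocks.

### 4.3 Estimates for the Clocks

Write $u=\mathrm e^{-t}$ for the probability that a given demand is alive at time $t$. All time integrals below run over $[1,\infty)$. We use
$$\int u\,dt=\frac1{\mathrm e},\qquad L:=\int\frac{u}{1+u}\,dt=\ln(1+1/\mathrm e)=0.31326\ldots,$$
$$\gamma:=\int\frac{u(1-u)}{1+u}\,dt=2L-\frac1{\mathrm e}=0.25864\ldots,\qquad \sigma:=1+\mathbf E[s]=\frac{73}{45}.$$

Harris's inequality [7] states that two bounded nondecreasing functions of independent real random variables have nonnegative covariance. Being alive is a nondecreasing function of the ring times. Hence, among any $k$ fixed members, at least one is alive with probability at most $1-(1-u)^k$. With Lemma 4.2, this gives, for each fixed $s$,
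$$\mathbf E[B_j]\le\frac{2u}{1+u}.\tag{4.2}$$

LEMMA 4.5. *For any two demands $i$ and $j$,*
$$\int\Pr[i\text{ is alive and }j\text{ is late at time }t]\,dt\le\eta:=0.0758 .$$

PROOF. Let $y$ be the total weight of the components that contain $j$ but not $i$. The integral equals
$$\int\mathrm e^{-t}(\mathrm e^{-y}-\mathrm e^{-yt})\,dt=\mathrm e^{-1-y}\frac{y}{1+y}.$$
This is largest when $y(1+y)=1$, where its value is $0.07573\ldots$. □

Since $\mathbf E|\mathcal R_j|\le2$, a union bound gives, for each fixed $s$,
$$\int\mathbf E\bigl[B_j\mathbf 1(j\text{ late})\bigr]\,dt\le2\eta,\qquad\int\mathbf E\bigl[U_j\mathbf 1(j\text{ late})\bigr]\,dt\le(1+s)\eta.\tag{4.3}$$

LEMMA 4.6. *Fix $s$ and $t\ge1$. If $\xi\ge0$ is a bounded nonincreasing function of the ring times, then*
$$\mathbf E[\xi U_j]\le(1+s)\frac{u}{1+u}\,\mathbf E[\xi].$$

PROOF. For fixed representatives and coins, $\xi(1-B_j/2)$ is nonincreasing. The function $X_P$ is nondecreasing and has mean at most $u$. Harris's inequality gives
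$$\mathbf E[\xi U_j]\le\frac s2\,\mathbf E[\xi B_j]+u\,\mathbf E[\xi(1-B_j/2)]=u\,\mathbf E[\xi]+\frac{s-u}{2}\,\mathbf E[\xi B_j].$$
Here $s\ge0.4>u$. Harris's inequality and (4.2) bound $\mathbf E[\xi B_j]$ by $\frac{2u}{1+u}\mathbf E[\xi]$, and the lemma follows. □

### 4.4 The Cost of the Edges

The random group size is needed only for the following averaging bound.

LEMMA 4.7. *Let $\tilde g(x)=3/8$ for $0\le x<1$, and $\tilde g(x)=g(x)$ for $x\ge1$. The average of $\tilde g$ over any interval $[x,2x]$ is at most $3/8$.*

PROOF. For $x\le1$, it suffices to note that $\int_1^{1+z}g=z^2-2z^3/3\le3z/8$ for $0\le z\le1$.

For $x\ge1$, put
$$\Psi(x)=\int_0^x\Bigl(g-\frac13\Bigr)=\frac13\{x\}(1-\{x\})(2\{x\}-1).$$
We must show that $\Psi(2x)-\Psi(x)\le x/24$. For $x\ge7/4$ this follows from $|\Psi|\le\sqrt3/54$. For $3/2\le x\le7/4$ we have $\Psi(2x)\le0\le\Psi(x)$.

For $x=1+z$ with $0\le z\le1/2$, the inequality reads $112z^3-72z^2+9z+1\ge0$. This cubic is positive at both endpoints. Its only local minimum is at $z=0.3526\ldots$, where it exceeds $0.13$. □

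LEMMA 4.8. *Every original edge $e$ of $T_K$ satisfies $\int\mathbf E[\lambda_e]\,dt\le2L+\frac58(\gamma+\eta)<0.8356$.*

PROOF. Fix $s$ and the representatives. Let $\mu\le\delta\le2.5$ be the total mass that $e$ separates from its representative.

We first ignore reroutings. Fix the coins, and suppose $k$ paths contain $e$. Then $e$ is bought with some probability $p\le1-(1-u)^k$. By Harris's inequality, the expected load is at most $p+(1-p)\mu u$. This expression increases with $p$, since $\mu u\le2.5/\mathrm e<1$. Averaging over the coins with Lemma 4.2 and integrating over time, we obtain at most
$$\int\Bigl(\frac{2u}{1+u}+\mu\,\frac{u(1-u)}{1+u}\Bigr)dt=2L+\mu\gamma.\tag{4.4}$$

Now we add the reroutings and average over the representatives. Let $f$ be the mass below $e$.

*Case 1: $f\ge\delta$.* Some group lies entirely below $e$. Thus $e$ is in no twig of the group that crosses it, and no short rerouting uses $e$. By Lemma 4.5, long reroutings add at most $\mu\eta$. By Lemma 2.1(b), the total is at most
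$$2L+\delta\,g(fs)(\gamma+\eta).$$

*Case 2: $f<\delta$.* Put $\varphi=fs$. All the mass below $e$ belongs to one group. Let $\rho$ be its representative.

With probability $\varphi$, $\rho$ is below $e$. A long rerouting then crosses $e$ only if $\rho$ is alive, in which case $e$ is bought. A short rerouting crosses $e$ only in case (i) of (T3). In that case a bought path ends at $\rho$, so again $e$ is bought. Reroutings therefore add nothing, and (4.4) gives $2L+\delta(1-\varphi)\gamma$.

With probability $1-\varphi$, $\rho$ is not below $e$, and no path contains $e$. Alive members contribute at most $f/\mathrm e$. Long reroutings contribute at most $f\eta$, by Lemma 4.5. Short reroutings contribute at most $fs\eta$, by (4.3).

Since $\gamma+1/\mathrm e=2L$, the total in Case 2 is at most
$$2L+\delta(1-\varphi)\bigl[\varphi\,(2L+(1+s)\eta)-2Ls\bigr].$$
For fixed $\varphi$, the bracket decreases with $s$. Taking $s=0.4$, the coefficient of $\delta$ is at most
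$$(1-\varphi)(0.733\varphi-0.25)<0.08<\tfrac38(\gamma+\eta).$$

In both cases the total is at most $2L+\delta\,\tilde g(fs)(\gamma+\eta)$. Finally, by Lemma 4.7,
$$\mathbf E[\delta\,\tilde g(fs)]=\frac{25}{6}\int_{0.4}^{0.8}\tilde g(fs)\,ds\le\frac58 .\qquad\square$$

### 4.5 The Cost of the Demands

For a demand $j\in K$, let $U_{jK}$ and $\chi_{jK}$ be the mass-weighted averages of $U$ and $\chi$ over the members that make up $j$.

LEMMA 4.9. *Every demand $j$ satisfies*
$$\mathbf E[A_j]+\sum_{K\ni j}x_K\int\mathbf E[\chi_{jK}]\,dt\le(1+2\sigma\gamma)\sum_{K\ni j}x_K\ell_{jK}.$$

PROOF. Write each distance $a$ as $\int_0^\infty\mathbf 1(a>z)\,dz$, and fix $z$. Call a component $K\ni j$ *far* if $\ell_{jK}>z$, and *near* otherwise. Let $y$ be the total weight of the far components. It suffices to show that the left side contributes at most $(1+2\sigma\gamma)y$ at this $z$.

Define
$$\alpha(y)=\frac{\mathrm e^y-1}{\mathrm e\,y}=\int_0^1\mathrm e^{yv-1}dv,\qquad\beta(y)=\frac{1-\mathrm e^{-y}}{y}=\int_0^1\mathrm e^{-yv}dv .$$
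The functions $\alpha$, $\beta$ and $(1-y)\beta$ are convex on $[0,1]$.

Let $\xi$ indicate that some far component has rung by time 1, so $\mathbf E[\xi]=y\beta(y)$. We have $A_j>z$ exactly when $\xi=1$ and no near component has rung by time 1. Thus $\mathbf E[A_j]$ contributes $y\alpha(y)$. The alive case of $\chi$ contributes $y/\mathrm e$. What remains is at most
$$J=\sum_{K\text{ far}}x_K\int\mathbf E\bigl[U_{jK}(\mathbf 1_{\rm early}+2\cdot\mathbf 1_{\rm late})\bigr]dt+\sum_{K\ni j}x_K\int\mathbf E[U_{jK}\,\xi]\,dt,$$
where the indicators refer to the status of $j$.

Both $\mathbf 1_{\rm marked}$ and $\xi$ are nonincreasing in the ring times. Lemma 4.6 and (4.3), averaged over $s$, give
$$\int\mathbf E[U_{jK}\mathbf 1_{\rm marked}]\,dt\le\sigma\gamma,\qquad\int\mathbf E[U_{jK}\,\xi]\,dt\le\sigma L\,y\beta(y),\qquad\int\mathbf E[U_{jK}\mathbf 1_{\rm late}]\,dt\le\sigma\eta .$$

*Case 1: $y\le0.85$.* We have $\mathbf 1_{\rm early}+2\cdot\mathbf 1_{\rm late}=\mathbf 1_{\rm marked}+\mathbf 1_{\rm late}$. Hence $J\le y\sigma(\gamma+\eta+L\beta(y))$, and it suffices to show that
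$$\alpha(y)+\sigma L\beta(y)\le1-1/\mathrm e+\sigma(\gamma-\eta)=0.9287\ldots .$$
The left side is convex. It is below $0.877$ at $y=0$ and below $0.923$ at $y=0.85$.

*Case 2: $y\ge0.85$.* If $\xi=1$ then $j$ is early. So for a far component we can combine its two terms, using
$$\mathbf 1_{\rm early}+2\cdot\mathbf 1_{\rm late}+\xi\le2\cdot\mathbf 1_{\rm marked}.$$
This gives $J\le2y\sigma\gamma+(1-y)\sigma L\,y\beta(y)$, and it suffices to show that
$$\alpha(y)+(1-y)\sigma L\beta(y)\le1-1/\mathrm e=0.6321\ldots .$$
The left side is convex. It is below $0.6312$ at $y=0.85$, and equality holds at $y=1$. □

PROOF OF THEOREM 4.1. Substitute Lemmas 4.8 and 4.9 into (4.1). The coefficient of $S$ is less than $1.8356$. The coefficient of $C$ is at most $1+2\sigma\gamma=1.83915\ldots$. □

## 5. DERANDOMIZATION

We now prove Lemma 2.5. Apply ROUND to an optimal LP solution, but stop it at a large constant time $\tau$. The demands that are still alive connect to $r$. For any distinct ring times, Lemma 4.4 bounds the cost by
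$$\Theta=\sum_{K:\,t_K\le1}c(T_K)+\sum_jw_jA_j+\sum_{K:\,1<t_K\le\tau}\psi_K(t_K)+\sum_{j\text{ alive at }\tau}w_j\ell(j,r).$$
For independent clocks, Section 4 gives $\mathbf E[\Theta]\le1.8392\,\mathrm{LP}_q+\mathrm e^{-\tau}W$.

LEMMA 5.1. *For all $\tau>1$ and $\zeta>0$ there is a constant $\nu$ with the following property. If the clocks keep their marginal distributions but are only $(\nu+1)$-wise independent, then $\mathbf E[\Theta]$ changes by at most $\zeta(S+W)$.*

PROOF. Consider a function with values in $[0,1]$ that depends only on the rings, up to time $\tau$, of the components containing at least one of $b$ fixed demands. The probabilities of these rings sum to at most $b\tau$.

Split the expectation of the function according to the set $I$ of these components that ring by time $\tau$. For $|I|=i<\nu$, expand the condition that no other of them rings by inclusion–exclusion. By the Bonferroni inequalities, $\nu$-wise independence determines the term for $I$ to within
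$$\Pr[\text{all of $I$ ring}]\cdot(b\tau)^{\nu-i}/(\nu-i)!\,.$$
The probabilities here sum to at most $(b\tau)^i/i!$ over the sets of size $i$. Also, at least $\nu$ components ring with probability at most $(b\tau)^\nu/\nu!$. The expectation is therefore determined to within $O((2b\tau)^\nu/\nu!)$, which tends to zero as $\nu$ grows.

The first sum in $\Theta$ has unchanged expectation. The estimate with $b=1$ handles the second and fourth sums, since $A_j\le\ell(j,r)$.

For the third sum, condition on $t_K$. The other clocks remain $\nu$-wise independent. The quantity $\psi_K$ has a term of size $O(c_e)$ for each edge, and a term of size $O(m_j\ell(j,r))$ for each member. Fix the choices of the trial move, and expand the routed masses and $X_P$ as sums over members. Each resulting term depends on at most two members and on at most two sets of representatives of the kind counted in Lemma 4.2.

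Each such set has more than $k$ elements with probability at most $2^{-k}$, independently of the clocks. For the remaining terms, use the estimate with $b=2k+2$. Since $\Pr[t_K\le\tau]\le\tau x_K$, the total error is
$$O\bigl(\tau\,(2^{-k}+(2b\tau)^\nu/\nu!)\bigr)\cdot(S+W).$$
Choose first $k$ and then $\nu$ large enough. □

PROOF OF LEMMA 2.5. Let there be $N$ components. Fix a small $\zeta>0$ and a prime $p\ge4N^2/\zeta$ of polynomial size. For each $K$, divide the time axis into $p$ intervals that are equally likely for $t_K$.

Choose a random polynomial of degree at most $\nu$ over $\mathbb F_p$. Its values at $N$ distinct points select one interval for each component. Within the selected intervals, draw the times independently from their conditional distributions. These clocks have the correct marginals and are $(\nu+1)$-wise independent.

Two partitions of a line into $p$ intervals have fewer than $2p$ intersecting pairs. So with probability at least $1-\zeta$, the selected intervals are pairwise disjoint and contain neither 1 nor $\tau$. In that event the polynomial alone determines the run of the algorithm. Costs are nonnegative, so one such polynomial gives cost at most
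$$\frac{1.8392\,\mathrm{LP}_q+\mathrm e^{-\tau}W+\zeta(S+W)}{1-\zeta}.$$

We compute one rational point in every interval, try all $p^{\nu+1}$ polynomials, and keep the best solution. Ties between ring times are broken arbitrarily. Taking $\tau$ large and $\zeta$ small proves the lemma. □

## 6. CONCLUSIONS

Connected facility location without opening costs can be approximated deterministically within 1.84. Several questions remain. Is a ratio below 2 possible with a practical running time? Our reroutings use the fact that every vertex of a bought path can serve as a facility; can the same ratio be reached when facilities have opening costs? Does the cancellation in Lemma 4.4 help with virtual private network design or single-sink buy-at-bulk, the other two problems of [6]?
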